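# The Minimax Price of Training Time in Non-stationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) agent needs time to train, and its environment keeps changing meanwhile. Lee et al. (2023) asked how the tempo of the agent should be matched to that of the environment, and studied the question through an upper bound on dynamic regret. We determine the minimax trade-off. Consider a linear MDP (in particular, a tabular one) whose rewards and transitions are $\beta$-Hölder in time on a time scale $\tau$. Suppose that a trajectory can influence the policy only $\Delta$ episodes after it is collected. For all $\beta>0$ and $1\le\Delta\le\tau\le T$, the minimax dynamic regret over $T$ episodes is

$$\Delta+T\Big[\tau^{-\frac{\beta}{2\beta+1}}+(\Delta/\tau)^{\beta}+\mathbb 1\{\beta>2\}\,\Delta\,\tau^{-\frac{4\beta-2}{3\beta-1}}\Big],$$

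up to factors polynomial in the dimension, the episode length and $\log T$. The first two terms in the bracket are the costs of estimation and extrapolation. The third is the cost of trying a policy before it becomes good. It arises even with two states and two actions, because Bellman recursion can turn slow drift into rapid changes of the optimal policy. We attain the rate with a polynomial-time algorithm that rehearses future policies, and we show that it needs to know neither $\beta$ nor $\tau$.

## 1 Introduction

Most of the theory of non-stationary RL lets the agent act on each observation immediately. Deployed agents cannot do so. They train on a wall clock, and the world has moved by the time a new policy is ready. Lee et al. [1] identified this issue and described it as a trade-off between an *agent tempo* and an *environment tempo*. They proposed to forecast the future MDP, train in the forecast, and choose the training time by minimizing a regret bound. That work and its successors [2, 15, 16] prove upper bounds. They leave open how much training time must cost, and how long an agent can train at no cost.

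A natural guess is that a latency $\Delta$ adds the error of forecasting $\Delta$ steps ahead. An example shows what this guess misses. A robot chooses between two routes. The second is currently worse, but it improves at a known rate $\sigma$ and will overtake the first at a known time. It contains a fork whose branches differ in value by $\alpha$, and the robot does not know which branch is better. To have the answer in time, the robot must test the fork at least $\Delta$ episodes early, when the route is still worse by $\sigma\Delta$. Testing costs about $\sigma\Delta/\alpha^2$, and arriving unprepared costs about $\alpha\Delta$. For $\alpha=\sigma^{1/3}$, it loses $\sigma^{1/3}\Delta$ either way. The crossing was forecast perfectly, and the loss comes from exploring on behalf of the future.

We show that this effect changes the minimax rate exactly when $\beta>2$, and that nothing else is missing. Our algorithm, Proactively Rehearsing Policies (`PReP`), spends a small share of the present on policies planned for the future. We bound its dynamic regret (Theorem 1) through two components, the cost of rehearsal (Propositions 1 and 2) and the cost of acting on forecasts (Proposition 3). A matching lower bound (Theorem 2) identifies the longest training time that is free (Corollary 1). We then remove the need to know the environment tempo (Theorem 3). Finally, we show that multi-armed bandits can be polynomially easier at the same latency (Proposition 4).

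For $\Delta=1$ our rate has the exponent known for smooth bandits [5, 6]. To our knowledge, the dependence on $\Delta$ was not known for smoothly drifting bandits or MDPs. Appendix A discusses related work.

**Notation**

We write $[n]=\{1,\dots,n\}$, $\|v\|_B=(v^\top Bv)^{1/2}$ and $m=\lceil\beta\rceil-1$. We assume $T\ge3$ and fix an arbitrary upper bound $\bar\beta$ on $\beta$. The relation $a\lesssim b$ means $a\le C(dH\log T)^C\,b$, where $C$ depends only on $\bar\beta$. Here $d$ is the feature dimension and $H$ is the episode length.

## 2 Problem statement: Two tempos

### 2.1 Time-elapsing linear MDP

Following [1], there is an MDP $\mathcal M_t$ for every real time $t\in[1,T]$, fixed before the interaction starts. All of them share finite state and action spaces $\mathcal S,\mathcal A$ of arbitrary size, a length $H$, and an initial state $s_1$. At step $h$, the pair $z=(s,a)$ yields a reward in $[0,1]$ with mean $R_{t,h}(z)$ and a next state drawn from $P_{t,h}(\cdot\mid z)$.

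One episode is played at each integer time. Policies are deterministic and Markov, and the agent may choose them at random. Let $V_t^\pi$ be the value of $\pi$ in $\mathcal M_t$, let $V_t^*=\max_\pi V_t^\pi$, and let $g_t(\pi)=V_t^*-V_t^\pi$. The dynamic regret is $\mathfrak R=\sum_t g_t(\pi_t)$.

### 2.2 Environment tempo

**Definition 1 (Hölder drift).** A function $f$ belongs to $\mathcal H(\beta,\tau)$ if $\tilde f(u)=f(\tau u)$ satisfies $|\tilde f^{(i)}|\le1$ for $0\le i\le m$, and $|\tilde f^{(m)}(u)-\tilde f^{(m)}(v)|\le|u-v|^{\beta-m}$ whenever $|u-v|\le1$.

The class grows when $\beta$ or $\tau$ decreases. We use the linear MDPs of [7].

**Assumption 1.** There is a known map $\varphi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\varphi\|_2\le1$ such that

$$R_{t,h}(z)=\langle\varphi(z),\theta_{t,h}\rangle,\qquad P_{t,h}(s'\mid z)=\langle\varphi(z),\mu_{t,h}(s')\rangle .$$

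For each $h$ and each $V:\mathcal S\to[0,1]$, every coordinate of $\theta_{t,h}$ and of $\sum_{s'}V(s')\mu_{t,h}(s')$ lies in $\sqrt d\,\mathcal H(\beta,\tau)$ as a function of $t$.

Tabular MDPs are the case of one-hot features, with $d=|\mathcal S||\mathcal A|$.

### 2.3 Agent tempo

**Definition 2 (Latency).** An agent has latency $\Delta\in\mathbb N$ if $\pi_t$ depends only on its private randomness and on the trajectories of episodes up to time $t-\Delta$.

Thus interaction continues during training, as in [2], and training may output a time-indexed schedule of policies. For $1\le\Delta\le\tau$, define

$$\rho=\rho(\beta,\tau,\Delta)=\max\Big\{\tau^{-\frac{\beta}{2\beta+1}},\ (\Delta/\tau)^\beta,\ \mathbb 1\{\beta>2\}\,\Delta\,\tau^{-\frac{4\beta-2}{3\beta-1}}\Big\}\le1. \tag{2.1}$$

## 3 Rehearsing policy optimizer

We first describe `PReP` for known $(\beta,\tau)$ and a run of $n\le T$ episodes. Set

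$$\epsilon=\max\{\rho,n^{-1/2}\},\qquad \delta_0=\begin{cases}\min\{1,(\epsilon\tau/\Delta)^{\beta/(\beta-1)}\},&\beta>1,\\ 1,&\beta\le1,\end{cases}\qquad \delta=\kappa\delta_0 .$$

Here $\epsilon$ is the intended regret per episode and $\delta$ is the accuracy of rehearsal. We also use

$$L=\lceil\log_2T\rceil+1,\quad D=d(m+1)\log(1+T),\quad J=\lfloor HLD\rfloor+1,$$
$$M=(4m+2)J,\qquad \Gamma=(m+1)(M+1)^m .$$

Three further constants $\kappa_1,K,\kappa\lesssim1$ are chosen in this order, each large enough for the proofs in Appendix B. They depend only on $d,H,T,m$.

*Block* $k\ge0$ consists of the episodes in $[k\Delta,(k+1)\Delta)$. Decisions in block $k$ use only data from blocks up to $k-2$, so the agent has latency $\Delta$.

### 3.1 MDP forecaster

A *level* is a number $x\in\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap(0,1]$. There are at most $L$ levels. At level $x$, group the blocks into *cells* of $\lfloor\tau x^{1/\beta}/\Delta\rfloor\ge1$ consecutive blocks. The *window* of a cell is the cell together with the $M$ preceding blocks, as far as they exist. If the window starts at time $t^-$, put

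$$v=\frac{t-t^-}{(M+1)\tau x^{1/\beta}}\in[0,1],\qquad \psi(z,t)=\frac{\varphi(z)\otimes(1,v,\dots,v^m)}{\sqrt{m+1}} .$$

We maintain one *regression* for each step $h$, level $x$ and cell. It starts with $\Lambda=I$ and reads the step-$h$ samples of all episodes of its window in chronological order. It *keeps* a sample if $\|\psi\|_{\Lambda^{-1}}\ge x/(2\Gamma)$, and then adds $\psi\psi^\top$ to $\Lambda$. For a function $V$, its estimate is

$$\hat u(V)=\Lambda^{-1}\sum_{i\text{ kept}}\psi_i\,\big(r_i+V(s_i')\big).$$

For planning, we round the entries of $\hat u(V)$ and of $\Lambda^{-1/2}$ to multiples of $1/(d(m+1)T)$, and call the results $\tilde u(V)$ and $A$. To forecast time $t$, take at each level the regression whose cell contains $t$. Define the width and the forecast by

$$w_{t,h}(z)=\min_x\big(\|A\psi(z,t)\|_2+x\big),\qquad \widehat Q_{t,h}[V](z)=\langle\psi(z,t),\tilde u(V)\rangle ,$$

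where the forecast uses the minimizing level. All ties are broken by a fixed rule.

### 3.2 Finding and certifying a future policy

To *plan for time $t$*, start from $\overline V_{H+1}=\underline V_{H+1}=0$. For $h=H,\dots,1$, compute

$$\overline Q_h=\widehat Q_{t,h}[\overline V_{h+1}]+\kappa_1w_{t,h},\qquad \underline Q_h=\widehat Q_{t,h}[\underline V_{h+1}]-\kappa_1w_{t,h},$$

both clipped to $[0,H-h+1]$. Let $\pi_h$ be greedy for $\overline Q_h$, and set $\overline V_h(s)=\overline Q_h(s,\pi_h(s))$ and $\underline V_h(s)=\underline Q_h(s,\pi_h(s))$. The planner returns $\pi$ and the *certificate* $c=(\overline V_1(s_1)-\underline V_1(s_1))_+\le H$.

### 3.3 Rehearsing and acting

Call block $k$ a *target* if $M<k\le n/\Delta-M$. Each target is handled in two stages.

**(1) Rehearse.** There are up to $J$ rounds. Round $j$ uses the $2m+1$ blocks $b_j,b_j+2,\dots,b_j+4m$, where $b_j=k-M+(4m+2)(j-1)$. Using the data through block $b_j-2$, plan for every time in block $k$. Let $c$ be the largest certificate, and let $\pi$ be the corresponding policy.

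- If $c\le\delta$, store the planned policies as the *fallback schedule* of block $k$, and stop rehearsing for $k$.
- Otherwise, play $\pi$ in $\lceil K/c^2\rceil$ episodes of each of the round's blocks.

Each block reserves fixed, disjoint slots for the at most $M$ targets it serves. Unused slots are treated as ordinary episodes. If no round stops, the fallback schedule is arbitrary.

**(2) Act.** Go through the ordinary episodes of block $k$ in order, planning for the current time with the data through block $k-2$. Play the planned policy as long as the certificates of the policies already played this way in the block sum to less than $\delta\Delta$. After that, follow the fallback schedule.

Ordinary episodes of non-target blocks use an arbitrary policy. Value functions are evaluated only at observed states, so the number of arithmetic operations is polynomial in $d,H,|\mathcal A|,T$.

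## 4 Optimal tempo

### 4.1 Theoretical analysis

Let $\mathfrak R_I$ be the regret of the ordinary episodes of target blocks, and let $\mathfrak R_{II}$ be the regret of the rehearsal episodes.

**Theorem 1 (`PReP` dynamic regret).** *Under Assumption 1, for $1\le\Delta\le\tau$ and $n\le T$, with probability at least $1-T^{-3}$,*

$$\mathfrak R\ \le\ \mathfrak R_I+\mathfrak R_{II}+(2M+2)H\Delta\ \lesssim\ \Delta+\sqrt n+n\rho .$$

The next three propositions hold together with this probability.

#### 4.1.1 Analysis of $\mathfrak R_{II}$

**Proposition 1 (Rehearsal succeeds).** *The reserved slots fit in the blocks. For every target, some round stops, and the fallback policy of each time $t$ in the target has gap at most $\delta$ in $\mathcal M_t$.*

A policy that is good $\Delta$ episodes from now can be worse today by order $\Delta/\tau$. Paying this amount for every rehearsal would be too expensive. However, $V_t^*$ is a maximum of smooth functions. A large loss of this kind forces a convex corner in $V_t^*$, and the sizes of the corners telescope. On average the loss is only of order $(\Delta/\tau)^{\min(\beta,2)}$, however often the optimal policy changes.

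**Proposition 2 (Cost of rehearsal).** *If $\delta_0=1$, then $\mathfrak R_{II}=0$. Otherwise*

$$\mathfrak R_{II}\ \lesssim\ \Delta+\frac n\Delta\left(\frac1{\delta_0}+\frac{(\Delta/\tau)^{\min(\beta,2)}}{\delta_0^2}\right)\ \lesssim\ \Delta+n\epsilon .$$

#### 4.1.2 Analysis of $\mathfrak R_I$

Information of accuracy $x$ stays valid for about $\tau x^{1/\beta}$ episodes. During that time it can be missing in only a few blocks, and the fallback schedule caps the loss in those blocks.

**Proposition 3 (Cost of acting).**

$$\mathfrak R_I\ \lesssim\ n\epsilon+\sum_{\text{levels }x}\Big(1+\frac{n}{\tau x^{1/\beta}}\Big)\Big(\frac1x+\Delta\min\{x,\delta_0\}\Big)\ \lesssim\ \Delta+n\epsilon .$$

For $\beta>2$, the competing costs per episode are $\Delta/(\tau\delta_0)^2$ and $\delta_0^{1-1/\beta}\Delta/\tau$. They balance at $\delta_0=\tau^{-\beta/(3\beta-1)}$, which produces the third term of (2.1).

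#### 4.1.3 Lower bound and critical tempo $\Delta^*$

**Theorem 2 (Matching lower bound).** *Let $\beta>0$, $1\le\Delta\le\tau\le T$, $d\ge5$ and $H\ge1$. There are $\mathcal S,\mathcal A,\varphi$ such that every agent with latency $\Delta$ has*

$$\mathbb E\,\mathfrak R\ge c_\beta(\Delta+T\rho)$$

*in some environment satisfying Assumption 1. Here $c_\beta>0$ depends only on $\beta$. If $H\ge5+\frac15\log_2\tau$, the same bound holds for tabular MDPs with two states, two actions, and known transitions that do not drift.*

The proof builds an MDP in which one slowly drifting reward makes the gap between two actions follow a rapid sawtooth. Each tooth recreates the example of Section 1. The teeth are just far enough apart for the agent's knowledge of the fork to expire.

**Corollary 1 (Critical tempo).** *For $T\ge\tau^{3/2}$, the minimax regret per episode is $\rho$, up to the factors hidden by $\lesssim$. The rate $\rho$ equals its value at $\Delta=1$ if and only if $\Delta\le\Delta^*$, where:*

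- *Case 1, $\beta\le2$: $\Delta^*=\tau^{2\beta/(2\beta+1)}$. Beyond it, $\rho$ grows as $\Delta^\beta$.*
- *Case 2, $\beta>2$: $\Delta^*=\tau^{\frac{5\beta^2+\beta-2}{(2\beta+1)(3\beta-1)}}$. Beyond it, $\rho$ grows linearly until $\Delta=\tau^{\frac{3\beta-2}{3\beta-1}}$, and as $\Delta^\beta$ afterwards.*

This follows from Theorems 1 and 2 by comparing the terms of (2.1), since $T\rho\ge\tau\ge\Delta$. Forecast error alone suggests that the exponent of $\Delta^*$ tends to $1$ as the drift becomes smoother. Its true limit is $5/6$.

### 4.2 Adapting to an unknown environment tempo

An agent knows its own latency, but usually not the tempo of its environment.

**Theorem 3 (Adaptation).** *There is a polynomial-time agent with latency $\Delta$, given only $\varphi,H,T,\Delta,\bar\beta$, with the following property. If Assumption 1 holds for some $\beta\le\bar\beta$ and $\tau\in[\Delta,T]$, then with probability at least $1-1/T$,*

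$$\mathfrak R\lesssim\Delta+T\rho(\beta,\tau,\Delta).$$

The agent runs `PReP` with the most favorable tempo not yet rejected. It audits that run with short, sparse, randomly placed runs tuned to other tempos. Spreading the audits thinly in time is what makes them affordable under latency.

## 5 Discussions

### 5.1 Comparison with multi-armed bandits

Without latency, linear MDPs have the same exponent as multi-armed bandits. Latency separates the two problems.

**Proposition 4 (Bandits are easier).** *Consider a $d$-armed bandit with means in $\mathcal H(\beta,\tau)$, where $\beta>2$ and $\tau^{2\beta/(2\beta+1)}\le\Delta\le\tau\le T$. An agent with latency $\Delta$ that knows $(\beta,\tau)$ can achieve*

$$\mathbb E\,\mathfrak R\lesssim\Delta+T\big[(\Delta/\tau)^\beta+\Delta\,\tau^{-4/3}\big].$$

Since $\frac{4\beta-2}{3\beta-1}<\frac43$, this gives a polynomial separation for every $\beta>2$. For example, take $\beta=4$ and $\Delta=\tau^{8/9}$. Bandits have regret $\tau^{-44/99}$ per episode, whereas two-state MDPs of logarithmic length force $\tau^{-38/99}$.

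### 5.2 Scope

Suppose that episodes start every $u$ seconds, training takes $\Delta_\pi$ seconds, and the environment has time scale $\mathsf T$ seconds. Our results apply with $\Delta=\Delta_\pi/u$ and $\tau=\mathsf T/u$. The protocol of [1] plays one episode per training period, so $u=\Delta_\pi$ and the minimax regret per episode is $(\Delta_\pi/\mathsf T)^{\beta/(2\beta+1)}$. The range of free training times in Corollary 1 therefore comes from continuing to interact during training.

We assume that planning is completed within the latency, and we do not model the error of an interrupted optimizer. For fixed $d\ge5$ and $H$, our bounds match up to powers of $\log T$. We have not optimized the polynomial in $d$ and $H$, whose degree grows with $\bar\beta$. For $\beta>2$, the tabular form of the lower bound needs $H$ to grow logarithmically with $\tau$.

## 6 Conclusion

We determined the minimax trade-off between agent tempo and environment tempo for smoothly drifting linear MDPs. Up to smoothness two, training time costs only the error of a forecast. Above two, the agent must also pay to try policies before they become good, and rehearsal pays this price at the optimal rate. It remains open to find the sharp dependence on $d$ and $H$, and the corresponding law when smoothness is controlled only on average over time.

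## A Related Works

**Tempo and forecasting.** Chandak et al. [19] optimize a forecast of future performance. Lee et al. [1] introduced the wall-clock model, with regret of order $n^{2/3}$ in the number $n$ of episodes. Later work studies pauses in training [2] and intermittent updates [15, 16]. In stationary episodic RL, delay has an additive cost that does not grow polynomially with the number of episodes [17]. Under drift, information expires and the cost recurs.

**Dynamic regret without latency.** Variation budgets lead to the rate $T^{2/3}$ [3], which is attainable without prior knowledge [4]. Jia et al. [5] showed that smoothness improves this rate for bandits. Suk [6] obtained $T^{(\beta+1)/(2\beta+1)}$ adaptively for all $\beta$, under a Hölder condition on the gaps. The first term of our lower bound uses their bump construction.

**Techniques.** Our planner combines least-squares value iteration [7], policy certificates [9], and selection of informative samples to control misspecification [10]. The determinant arguments come from [8]. The sawtooth is the iterated tent map of [11, 12], here computed by Bellman recursion. The dilemma at a single tooth is a weighted form of the two-batch trade-off in [18]. Random tests at several scales are due to [13, 4], and Zhang [14] tunes a main learner by searching for local improvements over it. Theorem 3 adapts these ideas to latency. The new ingredients are rehearsal, its amortized analysis, and the lower bound that matches it.

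## B Proof of Theoretical Analysis

### B.1 Preliminaries

Let $\iota=C\log(dHT)$, with $C$ large enough for the union bounds below. We use three standard facts.

**(F1)** [8, Theorem 1] Let $\psi_i$ be predictable and $\xi_i$ be conditionally $H$-sub-Gaussian. Put $\Lambda_j=I+\sum_{i\le j}\psi_i\psi_i^\top$. With probability at least $1-p$, for all $j$,
$$\Big\|\sum_{i\le j}\xi_i\psi_i\Big\|^2_{\Lambda_j^{-1}}\le H^2\big(\log\det\Lambda_j+2\log(1/p)\big).$$

**(F2)** [8, Lemma 12] If $\Lambda'\succeq\Lambda\succ0$, then $\|\psi\|^2_{\Lambda^{-1}}\le\|\psi\|^2_{\Lambda'^{-1}}\det\Lambda'/\det\Lambda$.

**(F3)** (Martingale Chernoff bound.) Let $X_i\in[0,b]$ be a finite adapted sequence with conditional means $\bar X_i$. With probability at least $1-2e^{-\iota}$, both $\sum X_i\le2\sum\bar X_i+2b\iota$ and $\sum\bar X_i\le2\sum X_i+2b\iota$.

**Lemma 1 (Regularity).** *Let $\kappa_0=H(2dH)^{m+1}$.*

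*(a) On the part of $[t^-,t^-+\ell]$ in its domain, each $f\in\mathcal H(\beta,\tau)$ is within $(\ell/\tau)^\beta$ of a polynomial in $(t-t^-)/\ell$ of degree at most $m$, with coefficients in $[-1,1]$.*

*(b) For every $\pi$, $h$ and $U\subseteq\mathcal S\times\mathcal A$, the functions $t\mapsto V_t^\pi$ and $t\mapsto\mathbb P_t^\pi(z_h\in U)$ lie in $\kappa_0\mathcal H(\beta,\tau)$.*

*(c) For integers $t,t'$, we have $|V_t^\pi-V_{t'}^\pi|\le\kappa_0\rho|t-t'|$, and likewise for $V^*$.*

*Proof.* For (a), use the Taylor polynomial at $t^-$ if $\ell\le\tau$, and zero otherwise.

For (b), each function is a sum of at most $H$ products. Each product has at most $H$ factors, which are stochastic matrices followed by a vector with entries in $[0,1]$. In the maximum row-sum norm, each factor has norm at most $1$. In the variable $t/\tau$, the norms and Hölder constants of its derivatives up to order $m$ are at most $2d$, by Assumption 1. The Leibniz rule gives the claim.

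For (c), a unit step changes a function of $\mathcal H(\beta,\tau)$ by at most $\tau^{-\min(\beta,1)}\le\rho$. ∎

**Lemma 2 (Parameters).** *Let $\gamma=\min(\beta,2)$.*

*(a) $\tau\epsilon^{2+1/\beta}\ge1$, $\ \Delta\le\tau\epsilon^{1/\beta}$, $\ \epsilon\le\delta_0$, and $\delta_0^2\Delta\ge1$.*

*(b) Every level satisfies $(\Delta/\tau)\,x^{-1/\beta}\min\{x,\delta_0\}\le\epsilon$.*

*(c) If $\delta_0<1$, then $1/(\delta_0\Delta)\le\epsilon$ and $(\Delta/\tau)^\gamma/(\delta_0^2\Delta)\le\epsilon$.*

*Proof.* The first two claims of (a) say that $\epsilon$ dominates the first two terms of (2.1). The other two are trivial if $\delta_0=1$. If $\delta_0<1$, then $\beta>1$ and $\delta_0^{1-1/\beta}=\epsilon\tau/\Delta\ge\epsilon^{1-1/\beta}$, so $\delta_0\ge\epsilon$. Hence
$$\delta_0\Delta=\epsilon\tau\delta_0^{1/\beta}\ge\tau\epsilon^{1+1/\beta}\ge1/\epsilon .$$
This proves (a), the first part of (c), and the second part of (c) for $\beta\le2$. For $\beta>2$, the third term of (2.1) gives $\epsilon\tau/\Delta\ge\tau^{-(\beta-1)/(3\beta-1)}$, that is, $\tau\delta_0^{3-1/\beta}\ge1$. Therefore $\Delta/(\tau\delta_0)^2=\epsilon/(\tau\delta_0^{3-1/\beta})\le\epsilon$.

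For (b), bound $x^{-1/\beta}\min\{x,\delta_0\}$ by $\delta_0^{1-1/\beta}$ if $\beta>1$, and by $\epsilon^{1-1/\beta}$ if $\beta\le1$. Each is at most $\epsilon\tau/\Delta$. ∎

Every regression has $\log\det\Lambda\le D$. Each kept sample raises $\log\det\Lambda$ by at least $x^2/(8\Gamma^2)$, so

$$\text{a regression of level }x\text{ keeps at most }8\Gamma^2D/x^2\text{ samples.}\tag{B.1}$$

Rounding changes $\|\psi\|_{\Lambda^{-1}}$ and $\langle\psi,\hat u\rangle$ by at most $1/T\le x$. In particular $w\le3$, and

$$w\le3\epsilon+\sum_x6x\,\mathbb 1\{3x<w\le6x\},\qquad w>3x\ \Longrightarrow\ \|\psi\|_{\Lambda^{-1}}>x\text{ at level }x.\tag{B.2}$$

**Lemma 3 (Certificates).** *For a suitable $\kappa_1\lesssim1$, with probability at least $1-T^{-4}$, every call of the planner for a time $t$ satisfies*

$$g_t(\pi)\le c\le4\kappa_1W,\qquad\text{where } W=\mathbb E_t^\pi\sum_hw_{t,h}(z_h).$$

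*Proof.* Each function $\overline V_h$ or $\underline V_h$ is determined by $t$, $h$, at most $L$ rounded matrices, and at most $2L$ rounded vectors. Their entries are bounded by $2HT$. These functions therefore lie in a deterministic class $\mathcal V$ with $\log|\mathcal V|\lesssim1$, and this bound does not depend on $\kappa_1$.

Fix a regression and $V\in\mathcal V$ with values in $[0,H-1]$. By Lemma 1(a), there is a vector $u$ with $\|u\|_2\lesssim1$ such that, throughout the window,
$$(R_{t,h}+P_{t,h}V)(z)=\langle\psi(z,t),u\rangle+e(z,t),\qquad|e(z,t)|\lesssim x .$$
Let $\xi_i$ be the noise of the $i$-th kept sample. Whether a sample is kept is determined before its reward and next state are drawn, so (F1) applies. Moreover $\|\sum_ie_i\psi_i\|_{\Lambda^{-1}}\le(\sum_ie_i^2)^{1/2}\lesssim1$ by (B.1). A union bound over regressions and $\mathcal V$ gives, at all times,
$$\|\hat u(V)-u\|_\Lambda\le\|u\|_2+\Big\|\sum_i\xi_i\psi_i\Big\|_{\Lambda^{-1}}+\Big\|\sum_ie_i\psi_i\Big\|_{\Lambda^{-1}}\lesssim1 .$$
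The forecast error at level $x$ is thus $\lesssim\|\psi\|_{\Lambda^{-1}}+x$. We can therefore choose $\kappa_1$ so that $|\widehat Q_{t,h}[V]-R_{t,h}-P_{t,h}V|\le\kappa_1w_{t,h}$. Clipping preserves the resulting inequalities
$$0\le\overline Q_h-R_{t,h}-P_{t,h}\overline V_{h+1}\le2\kappa_1w_{t,h},\qquad0\le R_{t,h}+P_{t,h}\underline V_{h+1}-\underline Q_h\le2\kappa_1w_{t,h}.$$
Backward induction yields
$$V_t^\pi-2\kappa_1W\le\underline V_1(s_1)\le V_t^\pi\le V_t^*\le\overline V_1(s_1)\le V_t^\pi+2\kappa_1W. \qquad ∎$$

**Lemma 4 (Amortized cost of playing early).** *Let $\beta>1$ and $\gamma=\min(\beta,2)$. There are numbers $G_k\ge0$, one for each target, with $\sum_kG_k\lesssim1+(n/\Delta)(\Delta/\tau)^\gamma$ and the following property. For every policy $\pi$, every $t$ in block $k$, and every $t'\in I_k=[(k-M)\Delta,(k+M)\Delta]$,*

$$g_{t'}(\pi)\le4g_t(\pi)+G_k .$$

*Proof.* Let $\lambda^\pi$ and $\lambda^*$ be the affine functions that agree with $V^\pi$ and $V^*$ at the endpoints of $I_k$. By Lemma 1(b), $|V^\pi-\lambda^\pi|\le\eta:=2\kappa_0(2M\Delta/\tau)^\gamma$ on $I_k$. The affine function $a^\pi=\lambda^*-\lambda^\pi$ is nonnegative at both endpoints, hence on $I_k$. In particular $V^*\le\lambda^*+\eta$ there.

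Put $E_k=\lambda^*(k\Delta)-V^*_{k\Delta}\ge-\eta$, and let $\pi^\circ$ be optimal at the midpoint $k\Delta$. A nonnegative affine function is at most twice its value at the midpoint, so
$$\lambda^*(t)-V_t^*\le a^{\pi^\circ}(t)+\eta\le2a^{\pi^\circ}(k\Delta)+\eta\le2E_k+3\eta .$$
Since $t$ lies in the middle half of $I_k$, we also have $a^\pi(t')\le4a^\pi(t)$. Therefore
$$g_{t'}(\pi)\le4a^\pi(t)+2\eta\le4\big(g_t(\pi)+\lambda^*(t)-V_t^*+\eta\big)+2\eta\le4g_t(\pi)+8E_k+18\eta .$$
Set $G_k=8E_k+18\eta$. With $e_k=V^*_{(k+M)\Delta}-V^*_{k\Delta}\in[-H,H]$, we have $2E_k=e_k-e_{k-M}$. The sum telescopes, giving $\sum_kE_k\le MH$. ∎

### B.2 Proofs of the upper bound

We work on the event of Lemma 3 and on the events supplied by (F3). There are polynomially many of the latter, so together they have probability at least $1-T^{-3}$.

**Proof of Proposition 1.** Rehearsal occurs only if $\delta<H$. Take $K\ge H^2$ and $\kappa^2\ge2MK$. By Lemma 2(a), a block then needs at most $M\lceil K/\delta^2\rceil\le2MK\Delta/\kappa^2\le\Delta$ slots.

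Fix a target. At most $HL$ regressions have a cell containing it, and their windows contain all of its rehearsal blocks. We show that every round that does not stop raises $\log\det\Lambda$ by at least $1$ in one of these regressions. Since $J>HLD$, some round must stop, and Lemma 3 then bounds the gaps of the fallback schedule.

*1. Locating the uncertainty.* Suppose that round $j$ rehearses $\pi$, planned for time $t$ with certificate $c>\delta\ge\kappa\epsilon$. For $\kappa\ge24\kappa_1H$, Lemma 3 and (B.2) give a step $h$ and a level $x$ with
$$\mathbb P_t^\pi(z_h\in U)\ge y:=\frac{c}{48\kappa_1HLx},\qquad U=\{z:\|\psi(z,t)\|_{\Lambda^{-1}}>x\}.$$
Here $\Lambda$ is the matrix of that regression at the end of block $b_j-2$. Call $(z,t')$ *informative* if $\|\psi(z,t')\|_{\Lambda^{-1}}>x/\Gamma$.

*2. Reaching it in advance.* Split the round's episodes into $\lceil K/c^2\rceil$ tuples, each with one time from each of the $2m+1$ blocks. The times in a tuple are at least $\Delta$ apart and within $(M+1)\Delta$ of $t$. Hence the Lagrange weights that extrapolate from any $m+1$ of them to $t$ have absolute sum at most $\Gamma$.

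The map $\psi(z,\cdot)$ is a polynomial of degree at most $m$. So each $z\in U$ fails to be informative at no more than $m$ times of the tuple. There are at most $4^m$ ways to choose $m+1$ of the times. Consequently there are $m+1$ times and a set $U'\subseteq U$ with $\mathbb P_t^\pi(z_h\in U')\ge4^{-m}y$, such that all of $U'$ is informative at all of these times.

Now extrapolate the function $t'\mapsto\mathbb P_{t'}^\pi(z_h\in U')$ from these times. By Lemma 1(a,b), one of them satisfies
$$\mathbb P_{t'}^\pi(z_h\in U')\ge\frac{4^{-m}y}{\Gamma}-2\kappa_0(M+1)^{m+1}\epsilon\ge\frac{4^{-m}y}{2\Gamma}.$$
The last step holds for large $\kappa$, because $y\ge\kappa\epsilon/(48\kappa_1HL)$.

*3. Progress.* Since $y\le1$, the expected number of informative samples in the round is at least
$$\frac{K}{c^2}\cdot\frac{4^{-m}y^2}{2\Gamma}=\frac{4^{-m}K}{2\Gamma(48\kappa_1HL)^2x^2}.$$
Choose $K$ so that this is at least $(16\Gamma^2+2\iota)/x^2$. By (F3), at least $8\Gamma^2/x^2$ informative samples occur. If all are kept, $\log\det\Lambda$ rises by at least $1$. If one is rejected, its norm has fallen from above $x/\Gamma$ to below $x/(2\Gamma)$, and (F2) shows that the determinant has quadrupled. In both cases the increase takes place in blocks $b_j-1,\dots,b_j+4m$. These ranges are disjoint for different rounds. ∎

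**Proof of Proposition 2.** If $\delta_0=1$, then $\delta=\kappa\ge H$ and nothing is rehearsed. Otherwise $\beta>1$. A round with certificate $c>\delta$ plays $\lesssim c^{-2}$ episodes. By Lemmas 3 and 4, each has gap at most $4c+G_k$. Target $k$ therefore costs $\lesssim1/\delta_0+G_k/\delta_0^2$. Sum over targets using Lemma 4 and $\delta_0^{-2}\le\Delta$, and then apply Lemma 2(c). ∎

**Proof of Proposition 3.** Let $\mathcal P$ be the set of ordinary episodes that play a freshly planned policy, and let $c_t$ be their certificates. A block uses its fallback schedule only after these certificates sum to at least $\delta\Delta$. The fallback then costs at most $\delta\Delta$. Hence $\mathfrak R_I\le2\sum_{t\in\mathcal P}c_t$.

For $t\in\mathcal P$, let $W_t$ be as in Lemma 3, and give step $h$ of the episode the *charge*
$$\min\{4\kappa_1,c_t/W_t\}\;w_{t,h}(z_{t,h}).$$
The conditional mean of the episode's total charge is at most $c_t$, with equality on the event of Lemma 3. By (F3), $\sum_{\mathcal P}c_t\lesssim1+\text{total charge}$. Also by (F3), every block has charge $\lesssim\delta\Delta+1\lesssim\delta_0\Delta$.

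Steps with $w\le3\epsilon$ have total charge $\lesssim n\epsilon$. For the other steps, fix a regression of level $x$, and consider the charged steps in its cell with $3x<w\le6x$. Each has charge $\lesssim x$. Call block $k$ *unstable* if $\log\det\Lambda$ rises by at least $1$ between the ends of blocks $k-2$ and $k$.

- There are at most $2D$ unstable blocks. In each, these steps have charge $\lesssim\Delta\min\{x,\delta_0\}$.
- In any other block, (B.2) and (F2) show that such a step has norm above $x/\sqrt e\ge x/(2\Gamma)$ when the regression reads it. It is therefore kept. By (B.1), these steps have total charge $\lesssim1/x$.

Level $x$ has at most $2+2n/(\tau x^{1/\beta})$ cells, which proves the first inequality. The second follows from $1/x\le n\epsilon$, from $\tau x^{1+1/\beta}\ge1/\epsilon$, and from Lemma 2(b). ∎

**Proof of Theorem 1.** At most $2M+2$ blocks are not targets. Add Propositions 2 and 3, and use $n\epsilon\le\sqrt n+n\rho$. ∎

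### B.3 Proof of the lower bound

In this subsection, $\asymp$ and $\Omega(\cdot)$ hide only constants depending on $\beta$. All rewards are Bernoulli.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]$ and is supported in $(-\frac14,\frac14)$. Given $p\le\tau$ and centers $t_i$ at least $p$ apart, put $\alpha=a(p/\tau)^\beta$, where $a\le1/8$ is a small constant. Draw independent uniform labels $\xi_i\in\{1,2\}$. A *probe* is a state in which action $j\in\{1,2\}$ has mean reward
$$\tfrac12-b_j(t),\qquad b_j(t)=\alpha\sum_{i:\,\xi_i=j}\chi\Big(\frac{t-t_i}{p}\Big).$$
In the variable $u=t/\tau$, the derivative of $b_j$ of order $l\le m$ is $O(a(p/\tau)^{\beta-l})$. The increments of its $m$-th derivative are
$$O\big(a(p/\tau)^{\beta-m}\min\{1,|u-v|\tau/p\}\big)=O\big(a|u-v|^{\beta-m}\big).$$
So the means lie in $\mathcal H(\beta,\tau)$ if $a$ is small. We bound the regret averaged over the labels.

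**Lemma 5 (Testing a probe).** *Let $N$ be the number of visits to the probe within the support of bump $i$, up to a fixed time. If $\mathbb EN\le1/(16\alpha^2)$, then any action chosen from the data up to that time equals the penalized action $\xi_i$ with probability at least $1/4$.*

*Proof.* Condition on the other labels. Two Bernoulli laws with means in $[\frac14,\frac34]$ at distance at most $\alpha$ have divergence at most $8\alpha^2$. Only the $N$ visits have rewards whose law depends on $\xi_i$. Apply the chain rule in both directions, followed by Pinsker's inequality. The two laws of the data are at total variation distance at most $(4\alpha^2\,\mathbb E[N\mid\text{other labels}])^{1/2}$. By Jensen's inequality, this averages to at most $1/2$. ∎

**Proof of Theorem 2.** It suffices to obtain $\Omega(\Delta)$, and each term of $T\rho$ when it is the largest.

*1. Start-up, estimation and extrapolation.* Two actions with a constant gap $1/8$ of random sign force regret $\Delta/16$ in the first $\Delta$ episodes.

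Next let the initial state be a probe, with centers $1,1+\lceil p\rceil,1+2\lceil p\rceil,\dots$ for some $p\ge1$. At least $T/16$ episodes lie where a bump has its full height $\alpha$. If $p=\tau^{2\beta/(2\beta+1)}$, then $N\le2p\le1/(16\alpha^2)$. If $p=\Delta$, no observation of a bump is available during that bump, so $N=0$. In both cases Lemma 5 gives regret at least $T\alpha/64$. These are the first two terms.

*2. Parameters for the third term.* Suppose that $\beta>2$ and that the third term is the largest. We may assume $\tau\ge512$, since otherwise the first term is $\Omega(1)$. Comparing the third term with the other two gives
$$\tau^{\frac{2\beta}{3\beta-1}}\le\Delta\le p_0:=\tau^{1-\frac1{3\beta-1}} .$$
The left inequality uses $\frac{2\beta-2}{3\beta-1}\ge\frac{\beta}{2\beta+1}$, which holds for $\beta\ge2$. In particular $\Delta\ge64$. Choose an integer $r\ge1$ with $p=2^{1-r}\tau\in(p_0/2,p_0]$. Then $r<2+\frac15\log_2\tau$.

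*3. A ladder that computes a sawtooth.* Fix a smooth $2$-periodic function $\zeta$ with $|\zeta|\le1$ and $\zeta(u)=u-\frac12$ on $[0,1]$. The ladder has states $u_j,v_j$ in successive steps $j=r,\dots,0$.

- For $j\ge1$, state $u_j$ pays $0$, and its two actions lead to $u_{j-1}$ and $v_{j-1}$.
- For $j\ge1$, state $v_j$ has mean reward $a4^{-j}/2$ and moves to $u_{j-1}$ or $v_{j-1}$ with equal probability.
- State $u_0$ has mean reward $\frac12+a\zeta(t/\tau)$, which lies in $\mathcal H(\beta,\tau)$ for small $a$. State $v_0$ has mean reward $\frac12$. Any later steps pay $0$.

Let $\Phi_j(t)$ be the optimal value of $u_j$ minus that of $v_j$. The Bellman equation gives
$$\Phi_0=a\zeta(t/\tau),\qquad\Phi_j=\tfrac12|\Phi_{j-1}|-\tfrac a2\,4^{-j}.$$
By induction, on each interval $[2l\tau,(2l+1)\tau]$ the function $\Phi_j$ has $2^j$ linear pieces of equal length, which run back and forth between $\pm a4^{-j}/2$. So $\Phi_r$ has $\tau/p$ rising pieces there, each of length $p/2$ and slope $\sigma=ap/(2\tau^2)$. At least $T/(3p)$ of these pieces lie in $[1,T]$. Let $t_i$ be their midpoints, so that $\Phi_r(t)=\sigma(t-t_i)$ for $|t-t_i|\le p/4$.

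Place two steps before the ladder. At the initial state, one action leads to a probe with centers $t_i$, and from there to $u_r$. The other leads to a state with mean reward $\frac12$, and from there to $v_r$. This MDP uses two states per step, two actions and $r+3$ steps. Its parameters satisfy
$$\alpha\asymp\tau^{-\frac\beta{3\beta-1}},\qquad\sigma\asymp\alpha^3,\qquad\sigma\Delta=\Omega(\alpha).$$

*4. The cost of one tooth.* Let $N$ count the visits to the probe within the support of bump $i$, up to time $t_i-\Delta/2$. Each has gap at least $\sigma\Delta/2$. If $\mathbb EN>1/(16\alpha^2)$, they cost $\Omega(\sigma\Delta/\alpha^2)=\Omega(\alpha\Delta)$.

Otherwise consider the episodes in $[t_i+\Delta/32,\,t_i+\Delta/16]$. There are at least $\Delta/64$ of them, and the bump has full height there because $\Delta<2p$. Their policies depend only on data from before $t_i-\Delta/2$. By Lemma 5, each of these policies prescribes the penalized probe action with probability at least $1/4$. Such a policy loses at least $\alpha$ if it enters the probe, and at least $\sigma\Delta/32$ if it does not. Again the cost is $\Omega(\alpha\Delta)$.

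The supports are disjoint, so the total regret is $\Omega(T\alpha\Delta/p)=\Omega\big(T\Delta\,\tau^{-(4\beta-2)/(3\beta-1)}\big)$. This proves the tabular claim.

*5. Fixed dimension and length.* In the MDP above, every policy satisfies
$$V_t^\pi-\tfrac12=y_{\pi,0}+y_{\pi,1}\,a\zeta(t/\tau)-y_{\pi,2}\,b_1(t)-y_{\pi,3}\,b_2(t)\in[\tfrac14,\tfrac34],$$
with known coefficients $y_{\pi,j}\in[0,1]$. Form a one-state problem whose actions are these policies, with these mean rewards and with features $(1,y_{\pi,0},\dots,y_{\pi,3})/\sqrt5$. It satisfies Assumption 1 with $d=5$ and $H=1$, and it has the same gaps. The proof of Lemma 5 applies with "visits" meaning plays of policies that enter the probe, so step 4 is unchanged. For larger $d$ or $H$, add zero features or zero-reward steps. ∎

### B.4 Proof of adaptation

**Lemma 6 (Sparse runs).** *On any $n$ episodes spaced $q$ apart, a fresh run of `PReP` tuned to a correct pair $(\beta,\tau)$ has regret $\lesssim\Delta/q+\sqrt n+nq\rho$, with probability at least $1-T^{-3}$.*

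*Proof.* The run sees time scale $\tau/q$ and latency $\lceil\Delta/q\rceil$. If the latter exceeds the former, then $q>\tau$ or $2\Delta>\tau$. In that case $q\rho\ge2^{-\beta}$, and any policy meets the bound. Otherwise apply Theorem 1. If $q\ge\Delta$, the new latency is $1$ and the new rate is at most $\sqrt q\,\rho$. If $q<\Delta$, the terms of (2.1) grow by factors of at most $\sqrt q$, $2^\beta$ and $2q^{1/3}$. ∎

**Proof of Theorem 3.** If $\beta<1/\lceil\log T\rceil$, then $\rho\ge1/e$ and there is nothing to prove. Consider the hypotheses $\nu=(\beta',\tau')$, where $\beta'\le\bar\beta$ is a positive multiple of $1/\lceil\log T\rceil$ and $\tau'\in\{\Delta,2\Delta,4\Delta,\dots\}\cap[1,T]$. Order them by increasing $\rho_\nu=\rho(\beta',\tau',\Delta)$. Rounding the true pair down gives a correct hypothesis $\nu^*$ with $\rho_*:=\rho_{\nu^*}=O(\rho)$.

Let $\omega$ be the least power of two that is at least $\Delta+2\sqrt T$. Let $N_\nu$ be the least power of two that is at least $1/\rho_\nu$, so that $N_\nu\le\omega$. Put $Z_\nu=\max\{\omega,T\rho_\nu\}$ and $Z_*=Z_{\nu^*}$. Since $T\rho\ge\sqrt T$, we have $Z_*=O(\Delta+T\rho)$.

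*1. The agent.* There is one *leader*, and one *auditor* $(\nu,q)$ for each hypothesis $\nu$ and each power of two $q\le N_\nu$. Let $F\lesssim1$ be the number of these players. Divide time into *frames* of $F$ episodes. Each player owns a fixed position in the frame, with the leader first. An auditor copies the leader's policy of the same frame unless it is auditing.

Auditor $(\nu,q)$ divides the frames into consecutive *segments* of length $\ell=\omega N_\nu/q$. It selects each complete segment independently with probability $\omega/Z_\nu$. On a selected segment $I$, it runs a fresh copy of `PReP` tuned to $\nu$ in every $q$-th frame. Afterwards it raises an *alarm* if
$$Y_I:=q\cdot(\text{total reward of the audit})-(\text{total reward of the leader on }I)\ \ge\ 2\kappa_2\omega .$$
Over all its audit episodes, it also sums the leader's return in the same frame minus its own return. It stops auditing for good once this sum exceeds $\kappa_3\omega$.

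The leader goes through the hypotheses in order, running a fresh copy of `PReP` in each *epoch*. It abandons $\nu$ once some auditor $(\nu',q)$ with $\rho_{\nu'}\ge\rho_\nu$ has raised $\kappa_4$ alarms on segments inside the epoch. It never abandons the last hypothesis. All these rules use only data that is at least $\Delta$ episodes old. The constants $\kappa_2,\kappa_3,\kappa_4\lesssim1$ are chosen below.

At most $T$ runs are started. We may therefore assume that Lemma 6 holds for all runs tuned to $\nu^*$, including interrupted ones, and that all uses of Azuma's inequality and (F3) below succeed. The total failure probability is at most $1/T$.

*2. What an alarm means.* Let $G_I$ be the leader's regret on $I$, and let $G_I'$ be the regret of the audit. Note that $\ell q=\omega N_\nu\le\min\{\omega^2,2\omega/\rho_\nu\}$. The difference between $Y_I$ and $G_I-qG_I'$ has two parts. The reward noise is $\lesssim\sqrt{\ell q}\le\omega$. The error from comparing $V^*$ at different times is at most $\kappa_0F\ell q\rho_*$, by Lemma 1(c). For $\nu=\nu^*$, Lemma 6 gives $qG_I'\lesssim\Delta+\sqrt{\ell q}+\ell q\rho_*\lesssim\omega$. So we can choose $\kappa_2\ge H$ such that
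$$|Y_I-G_I+qG_I'|\le\kappa_2\omega\ \text{ if }\rho_\nu\ge\rho_*,\qquad qG_I'\le\kappa_2\omega\ \text{ if }\nu=\nu^*.$$
Call $I$ *bad* if $G_I\ge4\kappa_2\omega$. An alarm from an auditor with $\rho_\nu\ge\rho_*$ implies $G_I\ge\omega$. A completed audit of a bad segment with $\nu=\nu^*$ raises an alarm.

*3. Correct auditors never stop.* By (F3), auditor $(\nu^*,q)$ selects $\lesssim1+T\omega/(\ell Z_*)\le2q$ segments. Its audits thus have total regret $\lesssim\omega$, and they contain $\lesssim\ell\le2\omega/\rho_*$ episodes. In each of these episodes, the leader's value exceeds the auditor's by at most the auditor's gap plus $\kappa_0F\rho_*$. The accumulated noise is $\lesssim\sqrt T$. Hence the running sum stays $\lesssim\omega$, and we choose $\kappa_3\omega$ above this bound.

*4. The leader never abandons $\nu^*$.* The coin that selects a segment has no influence on the leader until the segment ends. Generate each episode from an independent seed, and condition on all randomness except the coins of one auditor. The value of $G_I$, and whether $I$ lies inside a given epoch, are then functions of that auditor's earlier coins. So (F3) applies to counts of selected segments with such properties.

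In the epoch of $\nu^*$, the leader has regret $\lesssim Z_*$ by Lemma 6. An auditor with $\rho_\nu\ge\rho_*$ therefore has $\lesssim Z_*/\omega$ segments in that epoch with $G_I\ge\omega$. It selects each with probability at most $\omega/Z_*$, so it raises $\lesssim1$ alarms. Choose $\kappa_4$ above this bound.

*5. Earlier epochs are cheap.* Fix an epoch before that of $\nu^*$. By steps 2 and 3, each auditor $(\nu^*,q)$ selects at most $\kappa_4+2$ bad segments inside it. The extra two allow for latency, since segments are longer than $\Delta$. By (F3), the epoch contains $\lesssim Z_*/\omega$ bad segments of these auditors.

Their segments form a dyadic family with lengths from $\omega$ to $\omega N_{\nu^*}$. The shortest ones are never bad. So, apart from at most $2\omega$ frames, the epoch is covered by the maximal non-bad segments inside it. Each of these is of one of three kinds:

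- It has the greatest length. There are at most $T/(\omega N_{\nu^*})\le Z_*/\omega$ of these.
- Its parent is bad and inside the epoch. There are $\lesssim Z_*/\omega$ of these.
- Its parent is not inside the epoch. There are at most two of these for each length.

Each has regret below $4\kappa_2\omega$, so the epoch has regret $\lesssim Z_*$. There are $\lesssim1$ epochs, so the leader's total regret is $\lesssim Z_*$.

*6. The remaining episodes.* By Lemma 1(c), a copied policy has gap at most the leader's gap plus $2\kappa_0F\rho_*$. An audit episode has gap at most the leader's gap, plus $\kappa_0F\rho_*$, plus the leader's value minus its own. For every auditor, the stopping rule and Azuma's inequality bound the sum of these last differences by $\lesssim\omega+\Delta+\sqrt T$. An incomplete final frame costs at most $FH$. Altogether $\mathfrak R\lesssim Z_*$. ∎

### B.5 Proof of the bandit bound

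**Proof of Proposition 4.** Put $\epsilon=(\Delta/\tau)^\beta\ge\Delta^{-1/2}$. Use blocks, targets and $\Gamma$ as before, now with $M=2(m+1)L$. We may assume $\kappa\epsilon\le1$. For target $k$, let $I_k$ be the real interval spanned by blocks $k-M,\dots,k$. Its length is at most $\ell=(M+1)\Delta$. Let $f_a$ be the mean of arm $a$.

*1. The agent.* For each target, start with all arms and run phases $x=1,\frac12,\frac14,\dots$. Each phase uses the next $m+1$ of the blocks $k-M,k-M+2,\dots$, and pulls every surviving arm $\lceil K/x^2\rceil$ times in each of them. Group the pulls of arm $a$ into tuples with one pull per block, and let $\hat f_a$ be the average of their Lagrange interpolants.

For suitable $K,\kappa\lesssim1$ and all $x\ge\kappa\epsilon$, the pulls fit in the blocks. By Hoeffding's inequality and Lemma 1(a), with probability at least $1-1/T$, all estimates satisfy
$$|\hat f_a-f_a|\le\Gamma x\sqrt{\iota/K}+2\Gamma(M+1)^{m+1}\epsilon\le x$$
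at all episodes of $I_k$.

After each phase, discard an arm if its estimate is more than $2x$ below the best estimate at every episode of $I_k$. Every arm that is optimal at some episode of $I_k$ survives, and every survivor is $4x$-optimal at some episode. Let $\hat G$ be the largest value of $|\hat f_a-\hat f_b|$ over survivors and episodes of $I_k$. Stop if $\hat G\ge x^3\Delta$ or $x/2<\kappa\epsilon$. In the ordinary episodes of block $k$, play the arm with the best final estimate, which has gap at most $2x$.

*2. The cost of one target.* Let $Y_k$ be the largest value of $\max_{I_k}|f|$ among the differences $f=f_a-f_b$ that satisfy $\min_{I_k}|f|\le\frac12\max_{I_k}|f|$. Define $G$ like $\hat G$, but with the true means, so that $|G-\hat G|\le2x$. The difference of two survivors is at least $-4x$ somewhere and at most $4x$ somewhere. By continuity, its modulus is at most $4x$ somewhere in $I_k$. Hence $G\le\max\{8x,Y_k\}$.

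The first phase costs $\lesssim1$. If phase $x$ does not stop, the next phase costs
$$\lesssim G/x^2\lesssim1/x+\min\{x\Delta,\,Y_k/x^2\}\le\epsilon\Delta+Y_k^{1/3}\Delta^{2/3}.$$
At the last phase, either $x\lesssim\epsilon$ or $x^3\Delta\le10x+Y_k$. In both cases $x\Delta\lesssim\epsilon\Delta+Y_k^{1/3}\Delta^{2/3}$. The total regret is therefore $\lesssim\Delta+T\epsilon+\Delta^{2/3}\sum_kY_k^{1/3}$.

*3. Counting crossings.* Since $|f'|\le2/\tau$, we have $Y_k\le4\ell/\tau$. Targets with $Y_k\le\epsilon$ contribute at most $\epsilon\Delta$ each. Fix $y\in\{\epsilon,2\epsilon,\dots\}$ with $y\le4\ell/\tau$, and a difference $f$. If $f$ attains $Y_k\in(y,2y]$, then $I_k$ contains a point with $|f|\le2y$ and $|f'|\ge y/(2\ell)$.

Put $p=\tau(y\tau/(16\ell))^{1/(\beta-1)}\le\tau$. On any interval of length $p$, the derivative $f'$ is within $y/(8\ell)$ of a polynomial $P$ of degree less than $m$. The points above lie in $\{|P|\ge3y/(8\ell)\}$, which is a union of $O(m)$ intervals. On each of these, $f$ is monotone with $|f'|\ge y/(4\ell)$. So $|f|\le2y$ holds only on a subinterval of length at most $16\ell$, which meets $O(M)$ of the $I_k$.

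Summing over pairs of arms, $\lesssim T/p$ targets have $Y_k\in(y,2y]$. They contribute $\lesssim Ty^{1/3}\Delta^{2/3}/p$. This is a power of $y$, so it is largest at an end of the range. At $y=\epsilon$ it is $\lesssim T(\epsilon/\Delta)^{1/3}\le T\epsilon$. At $y=4\ell/\tau$ it is $\lesssim T\Delta\,\tau^{-4/3}$. Summing over the $\lesssim1$ values of $y$ completes the proof. ∎
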